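\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{A short proof of the inequality behind classification by data compressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko, Guskov and Selivanova stated that a universal code compresses a word better after a long sample from its own Markov source than after a sample from another one, with a mean gain linear in the length of the word. In the published generality this is false. We give a short proof under the assumption on which the published argument rests. For sequential codes the proof dispenses with that assumption, because averaged codeword lengths again satisfy the Kraft inequality. Counterexamples show that the remaining restrictions cannot be dropped.
\end{abstract}

\textbf{keywords:} data compression, universal code, classification, Markov source, Kraft inequality.

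\section{Introduction}

A compressor that has read a long text should encode a similar text cheaply. One can therefore attribute a word $w$ to one of two samples $x$ and $y$ by appending it to each and seeing which compressed file grows less. This rule has been used to recognize authors and languages \cite{KPK,BCL}. Its connection with the Kullback--Leibler divergence was studied for the Lempel--Ziv code in \cite{Puglisi}, and a related estimator of the divergence between Markov sources was proved consistent in \cite{ZM}.

Ryabko, Guskov and Selivanova \cite{RGS} proposed a justification for all universal codes at once; see also their paper \cite{RGS2} on classification. The main result of \cite{RGS}, its Theorem~1, says that the mean advantage of the correct sample is linear in the length of $w$. The proof expands a divergence letter by letter, and then uses an unproved assertion that the conditional probabilities of any universal code converge to the true ones. What universality is known to give is convergence on average over time \cite[Theorem~4]{Ryabko}. Moreover, that result weights words by the source of the sample, whereas here $w$ comes from another source.

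In this paper we average the codeword lengths over all samples that end in the same state. The averages form a nearly optimal code on a fixed finite set. Such a code gives nearly the Shannon length to \emph{every} word, so the origin of $w$ no longer matters. Averaging lengths amounts to taking the geometric mean of predictors, a device known from the bias--variance decomposition for logarithmic loss \cite{Heskes}. The rest of the proof is the standard formula for the divergence between Markov sources, which also underlies \cite{RGS}.

We do not prove the statement of \cite{RGS} exactly as printed, since it is false. Theorem~\ref{main} below gives its full conclusion, with a constant error term, under the assumption used in its proof. It also gives two versions that make no use of that assumption. Theorem~\ref{counter} contains the counterexamples.

\section{Definitions and problem formulations}

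Let $A$ be a finite alphabet with at least two letters. Logarithms are binary, and $h(\mu)$ is the entropy rate of a source $\mu$. A code $\varphi$ matters only through its lengths $|\varphi(u)|$. We allow them to be real, put $\pi_\varphi(u)=2^{-|\varphi(u)|}$, and require the Kraft inequality $\sum_{u\in A^n}\pi_\varphi(u)\le1$ for every $n$. The code is \emph{universal} if
\[
\tfrac1n\,E_\mu|\varphi(z_1\dots z_n)|\to h(\mu)
\]
for every stationary ergodic $\mu$. The cost of $w$ after $u$ is
\[
|\varphi(w/u)|=|\varphi(uw)|-|\varphi(u)|=-\log\pi_\varphi(w|u).
\]
We call $\varphi$ \emph{sequential} if $\pi_\varphi$ is the law of a random sequence, so that $\sum_{w\in A^m}2^{-|\varphi(w/u)|}=1$ for all $u$ and $m$. These are the ideal lengths of arithmetic coding. The redundancy on the $m$ letters after time $t$ is
\[
r_{t,m}(\mu)=E_\mu|\varphi(z_{t+1}\dots z_{t+m}/z_1\dots z_t)|-m\,h(\mu).
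\]

Throughout, $\mu_x$ and $\mu_y$ are stationary ergodic sources of memory at most $M$, where $M\ge1$. Let $x$ be the last $t$ letters of an infinite past generated by $\mu_x$, and $y$ the last $k$ letters of one generated by $\mu_y$. Let $w$ be a word of length $m$ generated by $\mu_x$, the three being independent. Put
\[
\Delta_{t,k,m}=|\varphi(w/y)|-|\varphi(w/x)|.
\]
Theorem~1 of \cite{RGS} asserts that for every universal code, every large $m$, and all $t,k$ above a threshold depending on $m$,
\begin{equation}\label{old}
E\Delta_{t,k,m}\ge\lambda m+o(m),
\end{equation}
where $\lambda=0$ if $\mu_x=\mu_y$ and $\lambda>0$ otherwise.

The property assumed in its proof is that, for every word $w$,
\begin{equation}\label{P}
\lim_{T\to\infty}\log\frac{\pi_\varphi(w|z_{-T}\dots z_0)}{\mu(w|z_{-T}\dots z_0)}=0.
\end{equation}
It is stated with probability 1 \cite[eq.~(17)]{RGS}, but it is applied under an expectation, that is, as convergence in the mean. It can hold only if $\mu$ gives every word positive probability. We need less than that, and only for $\mu_x$:
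\begin{equation}\label{J}
\mu_x(u)>0,\ \ \mu_x(v)>0\quad\Longrightarrow\quad\mu_x(uv)>0.
\end{equation}
In other words, joining $x$ to $w$ must not create a word that $\mu_x$ forbids.

\section{The main theorems}

\begin{theorem}\label{main}
Let $\mu_x$ satisfy \eqref{J}. There are constants $\lambda$ and $C$ depending only on the sources, with $\lambda=0$ if $\mu_x=\mu_y$ and $\lambda>0$ otherwise, such that for every $m>M$ the inequality
\begin{equation}\label{new}
E\Delta_{t,k,m}\ge\lambda m-C
\end{equation}
holds

i) for all $t,k$ outside a set of integers of density zero, if $\varphi$ is any sequential universal code;

ii) for all large $t,k$, if $\varphi$ is sequential and $r_{t,1}\to0$ for both sources;

iii) for all large $t,k$, if $\varphi$ is any code for which \eqref{P} holds in the mean for both sources.
\end{theorem}

Proofs are collected in Appendix 2. The exceptional set and the thresholds may depend on $m$ and $\varphi$. The constant $\lambda$ is the divergence rate between the sources whenever that rate is finite.

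Part iii) is the theorem of \cite{RGS} with the assumption of its proof made explicit; in this case \eqref{J} is automatic. Parts i) and ii) assume only that the code is sequential and compresses well. Every universal code can be converted into one covered by ii), see Appendix 1. Changing all lengths by at most $b$ changes $\Delta_{t,k,m}$ by at most $4b$, so rounding them to integers affects only $C$. We make no claim about the two statistical theorems that \cite{RGS} derives from \eqref{old}.

The next theorem shows that \eqref{old} fails in general, and that none of the three restrictions in part i) can be omitted.

\begin{theorem}\label{counter}
a) (Forbidden words.) If $\mu_x$ violates \eqref{J}, then for every sequential universal code, every large $m$ and every $k$,
\begin{equation}\label{fail}
\liminf_{t\to\infty}E\Delta_{t,k,m}=-\infty.
\end{equation}

In b) and c), let $A=\{0,1\}$, let $\mu_x$ be a fair coin, and let $\mu_y$ be a biased coin with $0<h(\mu_y)<1$.

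b) (Non-sequential codes.) Every universal code $\varphi$ can be changed into a universal code $\psi$ for which, for every $m$,
\begin{equation}\label{neg}
E\Delta_{t,t,m}\le-\tfrac12\bigl(1-h(\mu_y)\bigr)m
\end{equation}
for infinitely many $t$. If $\varphi$ is sequential, this holds for all $t$ outside a set of density zero.

c) (Exceptional lengths.) Every sequential universal code $\varphi$ can be changed into a sequential universal code $\psi$ that satisfies \eqref{fail} for all $m$ and $k$. The change preserves \eqref{P} as a statement with probability 1.
\end{theorem}

Part a) applies, for example, to a binary chain in which $1$ occurs but $11$ does not. Part c) explains why Theorem~\ref{main} iii) asks for convergence in the mean. If \eqref{P} is assumed only with probability 1, our proof still shows that almost surely $E(\Delta_{t,k,m}\,|\,x,y)\ge\lambda m-C$ for all large $t,k$.

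The conventions of \cite{RGS} also include Kraft equality and $|\varphi(uv)|>|\varphi(u)|$ for nonempty $v$. With integer lengths the latter costs at least one bit per letter, which no universal code does. So either integrality or strict growth has to be given up. Neither choice rescues \eqref{old}: the code $\psi$ in b) inherits each of integrality, strict growth and Kraft equality from $\varphi$. The changes in b) and c) also preserve universality with probability 1.

\section{Appendix 1}

Let $P$ be a distribution on a finite set, and let $Q\ge0$ have total mass at most 1. The divergence $D(P\|Q)=\sum_bP(b)\log(P(b)/Q(b))$ satisfies Pinsker's inequality \cite[Lemma~11.6.1]{CT}
\begin{equation}\label{pinsker}
D(P\|Q)\ge\frac1{2\ln2}\Bigl(\sum_b|P(b)-Q(b)|\Bigr)^2.
\end{equation}
(Put any missing mass of $Q$ on an extra point.)

A \emph{state} of a stationary source $\mu$ of memory at most $M$ is a word $s\in A^M$ with $\mu(s)>0$. Given the current state, the future is independent of the past, and the conditional entropy of the next $m$ letters is $m\,h(\mu)$. If $\mu$ is ergodic, its states form an irreducible chain, which has only one invariant distribution.

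For a universal code put $F(n)=E_\mu|\varphi(z_1\dots z_n)|$. Then $r_{t,m}=F(t+m)-F(t)-m\,h(\mu)$ and $F(n)=n\,h(\mu)+o(n)$. For fixed $m$, telescoping gives
\begin{equation}\label{tel}
\sum_{t=1}^N r_{t,m}(\mu)=o(N).
\end{equation}

Finally we recall how to obtain codes with $r_{t,1}\to0$; see \cite{MYA} and \cite[Theorem~6]{Debowski}. This is not needed for the proof of Theorem~\ref{main}. Given a universal $\varphi$, normalize $\pi_\varphi$ on $A^n$ and continue it by independent uniform letters to a measure $\pi_n$. The mixture $\pi=\sum_{n\ge1}\pi_n/(n(n+1))$ satisfies $-\log\pi(u)\le|\varphi(u)|+2\log(n+1)$ on $A^n$. Define a sequential code by
\[
\bar\pi(a|z_1\dots z_t)=\frac1{t+1}\sum_{j=0}^t\pi(a|z_{t-j+1}\dots z_t).
\]
By convexity and stationarity, its mean cost for letter $t+1$ is at most $-E_\mu\log\pi(z_1\dots z_{t+1})/(t+1)\le h(\mu)+o(1)$. It is at least the conditional entropy of that letter, hence at least $h(\mu)$. So $r_{t,1}\to0$ for every stationary ergodic source.

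\section{Appendix 2: proofs}

{\it Proof of Theorem~\ref{main}.} We begin with the mean cost of one fixed word.

{\it Claim.} Let $\varphi$ be sequential, let $\mu$ be stationary of memory at most $M$, and let $t\ge M$. Then $r_{t,m}(\mu)\ge0$. Along any sequence of $t$ on which $r_{t,m}(\mu)\to0$, every $w\in A^m$ satisfies
\begin{equation}\label{lim}
E_\mu|\varphi(w/z_1\dots z_t)|\to\sum_s\mu(s)\log\frac1{\mu(w|s)}.
\end{equation}
The sum is over states and may be $+\infty$.

{\it Proof of the claim.} Let $\ell_t(s,w)$ be the mean of $|\varphi(w/z_1\dots z_t)|$ given that $z_1\dots z_t$ ends in $s$. By convexity of the exponential, $\sum_w2^{-\ell_t(s,w)}\le1$. Thus $Q_t(sw)=\mu(s)2^{-\ell_t(s,w)}$ has total mass at most 1 on $A^{M+m}$. Since past and future are independent given $s$,
\[
r_{t,m}(\mu)=\sum_{s,w}\mu(sw)\,\ell_t(s,w)-m\,h(\mu)=D(\mu\|Q_t).
\]
By \eqref{pinsker} this is nonnegative, and if it tends to 0 then $2^{-\ell_t(s,w)}\to\mu(w|s)$ for all $s$ and $w$. Taking logarithms and averaging over $s$ proves the claim.

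Now fix $m>M$. Let $c$ be the least positive probability that either source gives to a word of length at most $2M$. Let $s$ and $s'$ be states of $\mu_x$ and $\mu_y$, let $w\in A^m$ have $\mu_x(w)>0$, and let $v$ be the first $M$ letters of $w$. By \eqref{J}, $\mu_x(sv)\ge c$. Hence
\begin{align*}
\mu_x(w|s)&=\mu_x(v|s)\,\mu_x(w)/\mu_x(v)\ge c\,\mu_x(w),\\
\mu_y(w|s')&=\mu_y(s'w)/\mu_y(s')\le\mu_y(w)/c.
\end{align*}
Writing $D_m$ for $D(\mu_x\|\mu_y)$ on $A^m$, we obtain
\begin{equation}\label{states}
\sum_w\mu_x(w)\log\frac{\mu_x(w|s)}{\mu_y(w|s')}\ge D_m+2\log c.
\end{equation}

If $D_{M+1}=\infty$, then the sources differ and $D_m=\infty$, and we take $\lambda=1$. Otherwise, factor both measures into transition probabilities. Stationarity gives $D_m=D_M+(m-M)\lambda$, where
\[
\lambda=\sum_s\mu_x(s)\sum_{a\in A}\mu_x(a|s)\log\frac{\mu_x(a|s)}{\mu_y(a|s)}\ge0.
\]
Equal sources have $\lambda=0$. Conversely, if $\lambda=0$, the two sources have the same transitions from every state of $\mu_x$. The distribution of $\mu_x$ on $A^M$ is then invariant for the chain of $\mu_y$, and uniqueness gives $\mu_x=\mu_y$. In all cases $D_m\ge(m-M)\lambda$. Put $C=M\lambda-2\log c+1$.

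Whenever \eqref{lim} holds for both sources, $E\Delta_{t,k,m}$ tends to the average of the left side of \eqref{states} with weights $\mu_x(s)\mu_y(s')$. (The term subtracted has a finite limit, since $\mu_x(w|s)>0$.) This average is at least $\lambda m-C+1$.

In case iii), \eqref{lim} as $t\to\infty$ is just the expectation of \eqref{P}, so \eqref{new} follows. For a sequential code, the claim gives a $\delta>0$ such that \eqref{new} holds whenever $t,k\ge M$, $r_{t,m}(\mu_x)<\delta$ and $r_{k,m}(\mu_y)<\delta$. In case i) this excludes only a set of density zero, by \eqref{tel} and nonnegativity. In case ii) it excludes only a finite set, since $r_{t,m}=\sum_{i=0}^{m-1}r_{t+i,1}$. \hfill$\square$

\medskip
{\it Proof of Theorem~\ref{counter}.}
a) Take $u,v$ violating \eqref{J}. Extending $u$ to the left if necessary, we may assume that it ends in a state $s$, and then $\mu_x(v|s)=0$. For $m\ge|v|$, extend $v$ to a word of length $m$ with positive probability. The limit \eqref{lim} is infinite for this word. By \eqref{tel} and nonnegativity, $r_{t,m}(\mu_x)\to0$ along some sequence $t\to\infty$. All costs are nonnegative, so $E|\varphi(w/x)|\to\infty$ along it. The term $E|\varphi(w/y)|$ is finite and does not depend on $t$.

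b) Let $\psi$ encode the first $n-\lfloor\sqrt n\rfloor$ letters of a word of length $n$ by $\varphi$, and copy the remaining letters. This code is universal and has the same Kraft sums as $\varphi$ at the shorter length. When a letter is appended, exactly one of the two parts gains a letter, so strict growth is inherited.

For large $t$ the word $w$ lies in the copied part, and its cost does not depend on its letters. We may therefore replace it by the true continuation of each sample. With $r$ computed for $\psi$, this gives
\[
E\Delta_{t,t,m}=m\bigl(h(\mu_y)-1\bigr)+r_{t,m}(\mu_y)-r_{t,m}(\mu_x).
\]
By \eqref{tel}, inequality \eqref{neg} holds infinitely often. Each one-letter redundancy of $\psi$ is either $1-h(\mu)$ or a one-letter redundancy of $\varphi$. If $\varphi$ is sequential these are nonnegative, so \eqref{tel} gives \eqref{neg} outside a set of density zero.

c) Keep the next-letter probabilities of $\pi_\varphi$, with one exception. After a word of length $16^j$, $j\ge1$, that ends in $j$ zeros, give the letter $1$ probability $2^{-4^j}$ and the letter $0$ the rest.

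The altered letters among the first $n$ cost $O(\sqrt n)$ bits under $\psi$. They cost $o(n)$ under $\varphi$, because letter $i$ costs $o(i)$ by universality and their positions grow geometrically. This holds in the mean, and also with probability 1 if $\varphi$ is universal in that sense. So $\psi$ is universal.

For $t=16^j$, the event that $x$ ends in $j$ zeros and $w$ begins with $1$ has probability $2^{-j-1}$. Hence $E|\psi(w/x)|\ge2^{-j-1}4^j\to\infty$, which gives \eqref{fail}.

Finally, if an ergodic source satisfies \eqref{P}, its past contains a $1$ almost surely. For fixed $w$, the words $z_{-T}\dots z_0w_1\dots w_i$ then end in a bounded number of zeros. So for large $T$ no letter of $w$ is altered, and \eqref{P} holds for $\psi$ as well. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{BCL} D. Benedetto, E. Caglioti, V. Loreto, Language trees and zipping, \emph{Physical Review Letters} 88 (2002), 048702.

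\bibitem{CT} T. M. Cover, J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{Debowski} \L. D\c{e}bowski, Universal densities exist for every finite reference measure, arXiv:2209.11981.

\bibitem{Heskes} T. Heskes, Bias/variance decompositions for likelihood-based estimators, \emph{Neural Computation} 10 (1998), 1425--1433.

\bibitem{KPK} O. V. Kukushkina, A. A. Polikarpov, D. V. Khmelev, Using literal and grammatical statistics for authorship attribution, \emph{Problems of Information Transmission} 37 (2001), 172--184.

\bibitem{MYA} G. Morvai, S. Yakowitz, P. Algoet, Weakly convergent nonparametric forecasting of stationary time series, \emph{IEEE Transactions on Information Theory} 43 (1997), 483--498.

\bibitem{Puglisi} A. Puglisi, D. Benedetto, E. Caglioti, V. Loreto, A. Vulpiani, Data compression and learning in time sequences analysis, arXiv:cond-mat/0207321.

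\bibitem{Ryabko} B. Ryabko, Compression-based methods for nonparametric density estimation, on-line prediction, regression and classification for time series, arXiv:cs/0701036.

\bibitem{RGS} B. Ryabko, A. Guskov, I. Selivanova, Using data-compressors for statistical analysis of problems on homogeneity testing and classification, \emph{Proc. IEEE ISIT} (2017), 121--125. Our comments refer to the text of arXiv:1701.04028.

\bibitem{RGS2} B. Ya. Ryabko, A. E. Gus'kov, I. V. Selivanova, Information-theoretic method for classification of texts, \emph{Problems of Information Transmission} 53 (2017), 294--304.

\bibitem{ZM} J. Ziv, N. Merhav, A measure of relative entropy between individual sequences with application to universal classification, \emph{IEEE Transactions on Information Theory} 39 (1993), 1270--1279.

\end{thebibliography}
\end{document}
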